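\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\rmR}{\mathrm{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\barE}{\bar{\mathsf{E}}}

\begin{document}

\title{A Short Proof of the Strong Converse for Testing Against Independence over a Two-Hop Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong converse theorem of Cao, Zhou and Tan (2018) for testing against independence over a two-hop network. As in that theorem, the sources are memoryless, have finite alphabets, and form a Markov chain under the null hypothesis. A second-moment computation gives an inequality for a single link with a stochastic encoder, and the theorem follows by applying this inequality to each link. The proof does not use a truncated source, typical sets, or reverse hypercontractivity. It covers all pairs of type-I error thresholds in $(0,1)^2$ at once, and it reduces the order of the remainder term from $n^{3/4}\log n$ to $\sqrt n$.
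\end{abstract}

\section{Introduction}

Ahlswede and Csisz\'ar \cite{AC} asked how well two hypotheses about a memoryless pair $(X^n,Y^n)$ can be distinguished by a detector that sees $Y^n$ and only a rate-limited description of $X^n$. When the alternative is that the two sequences are independent, they found the best type-II error exponent. They also proved a strong converse: the exponent is the same for every type-I error threshold in $(0,1)$. Later work treated two encoders \cite{Han}, zero-rate messages \cite{SP}, and a variety of networks.

The network studied here is due to Salehkalaibar, Wigger and Wang \cite{SWW}. A transmitter sends a message to a relay, the relay sends a message to a receiver, and both the relay and the receiver decide on the hypothesis (see Figure~\ref{fig:model}). For testing a Markov source against independence, the tradeoff between rates and exponents under vanishing type-I errors was determined in \cite{SWW}. Cao, Zhou and Tan \cite{CZT} proved the strong converse, with a remainder of order $n^{3/4}\log n$, by using reverse hypercontractivity \cite{LHV} together with a change of measure \cite{TW}. Hamad, Wigger and Sarkiss \cite{HWS1,HWS2} then removed the need for hypercontractivity and allowed any number of hops. The argument in \cite{HWS1} is the shortest earlier proof known to us. It conditions the source on the typical part of an acceptance region and recovers the required Markov chains in the limit, and it does not quantify the remainder.

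\begin{figure}[t]
\[
\begin{array}{ccccc}
X^n&&Y^n&&Z^n\\
\downarrow&&\downarrow&&\downarrow\\
\boxed{\text{transmitter}}&\xrightarrow{\quad M_1\quad}&\boxed{\text{relay}}&\xrightarrow{\quad M_2\quad}&\boxed{\text{receiver}}\\
&&\downarrow&&\downarrow\\
&&g_1(M_1,Y^n)&&g_2(M_2,Z^n)
\end{array}
\]
\caption{The two-hop network and its two decisions.}
\label{fig:model}
\end{figure}

This paper proves the main theorem of \cite{CZT}, for the same finite-alphabet Markov sources, without altering the source distribution. The remainder is of order $\sqrt n$ for any fixed type-I thresholds in $(0,1)$. The starting point is that, under the null hypothesis, the transmitter and the relay together act as a \emph{stochastic encoder} of $Y^n$. Hence both links are instances of one point-to-point problem. For that problem we prove a tail bound on the information density between the message and the side information. We state it as an inequality for randomized tests, so that the bound for the second link can be substituted into the bound for the first.

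The ingredients have precedents. Describing an optimization over $U-X-Y$ through an envelope and its supporting hyperplanes goes back to Witsenhausen and Wyner \cite{WW}. Oohama \cite{Oohama} bounded information-spectrum quantities letter by letter through their moment generating functions. Closest to our single-link argument are the recent source coding converses of Cao \cite[Secs.~II--III]{Cao} and Zhou \cite{Zhou}. These combine a supporting hyperplane with martingales built from posterior distributions, and they obtain exact second-order terms under positivity or overlap conditions on the channel. We use only a crude second-moment form of this mechanism, which needs no such conditions. The step that joins the two links is borrowed from the proof of the composition theorem for approximate differential privacy \cite[App.~B]{DR}. Our contribution is the reduction of the two-hop problem to a single-link tail bound, and the short proof that results.

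\subsubsection*{Notation}
Logarithms are natural, $[N]:=\{1,\ldots,N\}$, $\mathbb{R}_+:=[0,\infty)$, and $X^j:=(X_1,\ldots,X_j)$. The probability simplex on a finite set $\calX$ is $\calP(\calX)$. For $\pi\in\calP(\calX)$, a function $h$ on $\calX$ and a channel $W$, we write $\pi(h):=\sum_x\pi(x)h(x)$ and $(\pi W)(y):=\sum_x\pi(x)W(y|x)$. Relative entropy is written $D(\cdot\|\cdot)$, and $1\{\cdot\}$ is an indicator.

\section{Problem Formulation and Existing Results}

\subsection{Problem Formulation}

Let $P_{XYZ}=P_{XY}P_{Z|Y}$ be a distribution on a finite set $\calX\times\calY\times\calZ$. The hypotheses are
\begin{align}
\rmH_0:(X^n,Y^n,Z^n)\sim P_{XY}^nP_{Z|Y}^n,\qquad
\rmH_1:(X^n,Y^n,Z^n)\sim P_X^nP_Y^nP_Z^n.
\end{align}
A symbol of zero marginal probability occurs under neither hypothesis. We delete such symbols, so that $P_X$, $P_Y$ and $P_Z$ have full support. The joint distribution may have zeros. Expectations under $\rmH_0$ and $\rmH_1$ are denoted by $\E$ and $\barE$ respectively.

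\begin{definition}
An $(n,N_1,N_2)$-code is given by encoders $f_1:\calX^n\to[N_1]$ and $f_2:[N_1]\times\calY^n\to[N_2]$, and by decision rules $g_1:[N_1]\times\calY^n\to\{\rmH_0,\rmH_1\}$ and $g_2:[N_2]\times\calZ^n\to\{\rmH_0,\rmH_1\}$. Its messages are $M_1:=f_1(X^n)$ and $M_2:=f_2(M_1,Y^n)$.
\end{definition}

In the notation of \cite{CZT}, the type-I and type-II error probabilities of the relay and of the receiver are
\begin{align}
\beta_1&:=\E\big[1\{g_1(M_1,Y^n)=\rmH_1\}\big],&
\beta_2&:=\barE\big[1\{g_1(M_1,Y^n)=\rmH_0\}\big],\\
\eta_1&:=\E\big[1\{g_2(M_2,Z^n)=\rmH_1\}\big],&
\eta_2&:=\barE\big[1\{g_2(M_2,Z^n)=\rmH_0\}\big].
\end{align}

\begin{definition}
For $(\varepsilon_1,\varepsilon_2)\in[0,1)^2$, the region $\calR(\varepsilon_1,\varepsilon_2)$ is the closure of the set of tuples $(R_1,R_2,E_1,E_2)$ for which some sequence of codes satisfies, as $n\to\infty$,
\begin{gather*}
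\limsup\tfrac1n\log N_i\le R_i\quad(i=1,2),\qquad
\limsup\beta_1\le\varepsilon_1,\qquad \limsup\eta_1\le\varepsilon_2,\\
\liminf\tfrac1n\log\tfrac1{\beta_2}\ge E_1,\qquad
\liminf\tfrac1n\log\tfrac1{\eta_2}\ge E_2.
\end{gather*}
\end{definition}

\subsection{Existing Results}

Let $\calQ$ consist of the distributions $Q_{XYZUV}$, with $U$ and $V$ finite-valued, for which $Q_{XYZ}=P_{XYZ}$, $U-X-Y$ and $V-Y-Z$. Let $\calR^*$ be the set of tuples that satisfy, for some $Q\in\calQ$,
\begin{align}
R_1\ge I(U;X),\quad R_2\ge I(V;Y),\quad E_1\le I(U;Y),\quad E_2\le I(U;Y)+I(V;Z).
\end{align}

\begin{theorem}[Salehkalaibar, Wigger and Wang \cite{SWW}]\label{thm:SWW}
$\calR(0,0)=\calR^*$.
\end{theorem}

For $(b,c,d)\in\mathbb{R}_+^3$, put
\begin{align}\label{eq:Rbcd}
\rmR_{b,c,d}:=\min_{Q\in\calQ}\big\{bI(U;X)-(1+c)I(U;Y)+dI(V;Y)-cI(V;Z)\big\}.
\end{align}
The closed convex set $\calR^*$ is the intersection, over all $(b,c,d)\in\mathbb{R}_+^3$, of the half-spaces
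\begin{align}\label{eq:halfspace}
-E_1+bR_1-cE_2+dR_2\ge\rmR_{b,c,d};
\end{align}
see \cite[Eq.~(30)]{CZT}. The main theorem of \cite{CZT} is a finite-blocklength version of \eqref{eq:halfspace}.

\begin{theorem}[{Cao, Zhou and Tan \cite[Theorem 2]{CZT}}]\label{thm:CZT}
Fix $(b,c,d)\in\mathbb{R}_+^3$ and $(\varepsilon_1,\varepsilon_2)\in(0,1)^2$ with $\varepsilon_1+\varepsilon_2<1$. Every $(n,N_1,N_2)$-code with $\beta_1\le\varepsilon_1$ and $\eta_1\le\varepsilon_2$ satisfies\footnote{The remainder is written as $+\Theta(n^{3/4}\log n)$ in \cite{CZT}, where $\Theta(\cdot)$ specifies the magnitude only. It cannot be positive in general: if $X$ and $Y$ are independent and $b=c=d=0$, then $\rmR_{b,c,d}=0$ while $\log\beta_2\le0$.}
\begin{align}
\log\beta_2+b\log N_1+c\log\eta_2+d\log N_2\ge n\rmR_{b,c,d}-O(n^{3/4}\log n).
\end{align}
\end{theorem}

\section{Strong Converse Theorem}

\begin{theorem}\label{thm:main}
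Let $P_{XYZ}=P_{XY}P_{Z|Y}$ have finite alphabets and let $(b,c,d)\in\mathbb{R}_+^3$. There is a finite constant $\kappa$, depending only on $P_{XYZ}$ and $(b,c,d)$, with the following property. For every $n\ge1$, every $(\varepsilon_1,\varepsilon_2)\in(0,1)^2$, and every $(n,N_1,N_2)$-code with $\beta_1\le\varepsilon_1$ and $\eta_1\le\varepsilon_2$,
\begin{align}\label{eq:main}
\log\beta_2+b\log N_1+c\log\eta_2+d\log N_2\ge n\rmR_{b,c,d}-\frac{\kappa\sqrt n}{1-\max\{\varepsilon_1,\varepsilon_2\}}.
\end{align}
\end{theorem}

Section~\ref{sec:proof} contains the proof, which uses none of the results recalled above. We make three comments on the statement and the method.

First, Theorem~\ref{thm:main} contains Theorem~\ref{thm:CZT} and puts no condition on $\varepsilon_1+\varepsilon_2$. Given a sequence of codes that achieves a tuple with thresholds $(\varepsilon_1,\varepsilon_2)$, apply \eqref{eq:main} with slightly larger thresholds, divide by $n$, and let $n\to\infty$. This gives \eqref{eq:halfspace}. With the achievability part of Theorem~\ref{thm:SWW}, we recover the known identity $\calR(\varepsilon_1,\varepsilon_2)=\calR^*$ on all of $(0,1)^2$ \cite{CZT,HWS1}.

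Second, $\sqrt n$ cannot in general be replaced by $o(\sqrt n)$. Take $b=c=d=0$, so that $\rmR_{b,c,d}=-I(X;Y)$. Suppose that $\varepsilon_1>1/2$ and that $\log\frac{P_{XY}(X,Y)}{P_X(X)P_Y(Y)}$ has positive variance under $P_{XY}$. Let $f_1$ be injective, let the receiver always declare $\rmH_0$, and let the relay declare $\rmH_0$ when the log-likelihood ratio of $(X^n,Y^n)$ is at least $nI(X;Y)+a\sqrt n$. For a small fixed $a>0$, the central limit theorem gives $\beta_1\le\varepsilon_1$ for all large $n$. On the other hand, $\log\beta_2\le n\rmR_{0,0,0}-a\sqrt n$.

Finally, much of the work in \cite{CZT,HWS1} is caused by conditioning the source on an event, which destroys memorylessness and the single-letter Markov chains. These are restored in \cite{CZT} by penalty terms and perturbation estimates, and in \cite{HWS1} by entropy estimates, cardinality bounds and a convergent subsequence. In the proof below the source remains i.i.d.\ and every Markov chain holds exactly, so these steps do not arise.

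\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has three steps. We first express the single-letter optimization for one link as a pointwise inequality. We then sum this inequality over the letters to obtain a bound for one link. Lastly, we apply that bound to the relay and to the receiver.

In the first two steps, $P_{XY}$ stands for any distribution on finite alphabets whose marginals have full support, $W:=P_{Y|X}$, and $\lambda\ge0$ is fixed. Let
\begin{align}\label{eq:F}
F_{XY}(\lambda):=\sup_{U-X-Y}\big\{I(U;Y)-\lambda I(U;X)\big\},
\end{align}
where $U$ is finite-valued and $(X,Y)\sim P_{XY}$.

\subsection{Construction of a Supporting Hyperplane}

\begin{lemma}\label{lem:plane}
There is a function $\phi:\calX\to\mathbb{R}$ such that $P_X(\phi)=F_{XY}(\lambda)$ and
\begin{align}\label{eq:plane}
D(\pi W\|P_Y)-\lambda D(\pi\|P_X)\le\pi(\phi)\qquad\text{for all }\pi\in\calP(\calX).
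\end{align}
\end{lemma}

The function $\phi$ is a hyperplane supporting the concave envelope of the left side of \eqref{eq:plane} at $P_X$. The short verification is in the Appendix.

\subsection{Analysis of a Single Link}

\begin{lemma}\label{lem:link}
There is a finite constant $C$, depending only on $P_{XY}$ and $\lambda$, with the following property. Let $(X^n,Y^n)\sim P_{XY}^n$, and let $M$ be any random variable in $[N]$ such that $M-X^n-Y^n$. For $\delta\in(0,1)$, put
\begin{align}\label{eq:tau}
\tau:=nF_{XY}(\lambda)+\lambda\log N+\frac{C\sqrt n}{\delta}.
\end{align}
Then every function $T:[N]\times\calY^n\to[0,1]$ satisfies
\begin{align}\label{eq:link}
\E[T(M,Y^n)]\le\delta+\E\Big[\min\big\{1,\;e^{\tau}P_Y^n\big(T(M,\cdot)\big)\big\}\Big].
\end{align}
\end{lemma}

\begin{proof}
Let $L:=\log\frac{P_{Y^n|M}(Y^n|M)}{P_Y^n(Y^n)}$. Given $M$, the conditional expectation of $T(M,Y^n)1\{L\le\tau\}$ is at most $1$. It is also at most $e^\tau P_Y^n(T(M,\cdot))$, since $P_{Y^n|M}\le e^\tau P_Y^n$ wherever $L\le\tau$. It therefore suffices to prove that
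\begin{align}\label{eq:tail}
\Pr\{L>\tau\}\le\delta.
\end{align}

For $j\in[n]$, let $U_j:=(M,X^{j-1},Y^{j-1})$, and define two random distributions determined by $U_j$:
\begin{align}
\pi_j(x):=\Pr\{X_j=x\mid M,X^{j-1}\},\qquad q_j(y):=\Pr\{Y_j=y\mid M,Y^{j-1}\}.
\end{align}
The chain $M-X^n-Y^n$ gives $P_{MX^jY^j}(m,x^j,y^j)=P_{MX^j}(m,x^j)\prod_{i\le j}W(y_i|x_i)$. Dividing by the same identity for $j-1$ shows that the conditional law of $(X_j,Y_j)$ given $U_j$ is $\pi_j(x)W(y|x)$. With $\phi$ from Lemma~\ref{lem:plane}, let
\begin{align}\label{eq:xi}
\xi_j:=\log\frac{q_j(Y_j)}{P_Y(Y_j)}-\lambda\log\frac{\pi_j(X_j)}{P_X(X_j)}-\phi(X_j).
\end{align}
The four probabilities in \eqref{eq:xi} are almost surely positive. By \eqref{eq:plane},
\begin{align}\label{eq:drift}
\E[\xi_j\mid U_j]=D(\pi_jW\|P_Y)-D(\pi_jW\|q_j)-\lambda D(\pi_j\|P_X)-\pi_j(\phi)\le0.
\end{align}

Since $p(\log p)^2\le1$ on $(0,1]$, a random variable $A$ on a finite set $\mathcal{A}$ satisfies $\E[(\log P_{A|B}(A|B))^2]\le|\mathcal{A}|$ for any discrete $B$, including a constant one. Applying this to each of the four probabilities in \eqref{eq:xi} and using the triangle inequality in $L^2$, we get
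\begin{align}
\sqrt{\E[\xi_j^2]}\le\sigma:=2\sqrt{|\calY|}+2\lambda\sqrt{|\calX|}+\max_x|\phi(x)|.
\end{align}
Consider the centered sums
\begin{align}
S:=\sum_{j=1}^n\big(\xi_j-\E[\xi_j\mid U_j]\big),\qquad
S':=\sum_{j=1}^n\big(\phi(X_j)-F_{XY}(\lambda)\big).
\end{align}
The $j$-th term of $S$ has conditional mean zero given $U_j$, and all earlier terms are functions of $U_j$. Hence the terms of $S$ are orthogonal. The terms of $S'$ are i.i.d.\ with mean zero. Every term of either sum has second moment at most $\sigma^2$, so
\begin{align}\label{eq:moments}
\E|S|\le\sigma\sqrt n,\qquad \E|S'|\le\sigma\sqrt n.
\end{align}

By the chain rule, $\prod_jq_j(Y_j)=P_{Y^n|M}(Y^n|M)$ and $\prod_j\pi_j(X_j)=P_{X^n|M}(X^n|M)\le P_X^n(X^n)/P_M(M)$. Summing \eqref{eq:xi} over $j$ thus gives
\begin{align}
L&\le\sum_{j=1}^n\xi_j+\sum_{j=1}^n\phi(X_j)+\lambda\log\frac1{P_M(M)}\\
&\le nF_{XY}(\lambda)+\lambda\log N+\Big(|S|+|S'|+\frac{\lambda}{NP_M(M)}\Big),\label{eq:pathwise}
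\end{align}
where \eqref{eq:pathwise} uses \eqref{eq:drift} and the inequality $\log u\le u$ for $u=1/(NP_M(M))$. The expression in parentheses is nonnegative. By \eqref{eq:moments} and $\E[1/P_M(M)]\le N$, its mean is at most $2\sigma\sqrt n+\lambda$. Markov's inequality now gives \eqref{eq:tail} with $C:=2\sigma+\lambda$.
\end{proof}

\subsection{Analyses of the Type-II Error Probabilities}

Fix a code as in Theorem~\ref{thm:main} and two numbers $\lambda_1,\lambda_2\ge0$, and set $\delta:=(1-\max\{\varepsilon_1,\varepsilon_2\})/3$. Under $\rmH_0$ we have
\begin{align}
M_1-X^n-Y^n\qquad\text{and}\qquad M_2-Y^n-Z^n.
\end{align}
The second chain holds because $M_2$ is a function of $(X^n,Y^n)$ and $X^n-Y^n-Z^n$. Lemma~\ref{lem:link} therefore applies to the first link with $(P_{XY},\lambda_1,N_1)$ and to the second link with $(P_{YZ},\lambda_2,N_2)$. Denote the corresponding constants by $C_1,C_2$ and the thresholds \eqref{eq:tau} by $\tau_1,\tau_2$.

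\subsubsection{The relay}
Under $\rmH_1$, the pair $(M_1,Y^n)$ has law $P_{M_1}P_Y^n$, where $P_{M_1}$ is the same as under $\rmH_0$. Bounding the minimum in \eqref{eq:link} by its second entry gives
\begin{align}\label{eq:first}
\E[T(M_1,Y^n)]\le\delta+e^{\tau_1}\barE[T(M_1,Y^n)]
\end{align}
for every $[0,1]$-valued $T$. The choice $T=1\{g_1=\rmH_0\}$ yields
\begin{align}\label{eq:relay}
1-\beta_1\le\delta+e^{\tau_1}\beta_2.
\end{align}

\subsubsection{The receiver}
For $m\in[N_2]$, let $\calG(m):=\{z^n:g_2(m,z^n)=\rmH_0\}$ and $h(m):=\min\{1,e^{\tau_2}P_Z^n(\calG(m))\}$. Then
\begin{align}
1-\eta_1&\le\delta+\E[h(M_2)]\label{eq:rec1}\\
&\le2\delta+e^{\tau_1}\barE[h(M_2)]\label{eq:rec2}\\
&\le2\delta+e^{\tau_1+\tau_2}\eta_2.\label{eq:rec3}
\end{align}
Here \eqref{eq:rec1} is \eqref{eq:link} for the second link with $T=1\{g_2=\rmH_0\}$, and \eqref{eq:rec2} is \eqref{eq:first} with the $[0,1]$-valued function $T=h\circ f_2$. For \eqref{eq:rec3}, note that $Z^n$ is independent of $M_2$ under $\rmH_1$, so that $\eta_2=\barE[P_Z^n(\calG(M_2))]$.

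\subsubsection{Combining the two bounds}
Both $1-\beta_1$ and $1-\eta_1$ are at least $3\delta$. Hence \eqref{eq:relay} and \eqref{eq:rec3} give $\beta_2\ge\delta e^{-\tau_1}$ and $\eta_2\ge\delta e^{-\tau_1-\tau_2}$. Since $\log(1/\delta)\le\sqrt n/\delta$,
\begin{align}
\log\beta_2+\lambda_1\log N_1&\ge-nF_{XY}(\lambda_1)-\frac{(C_1+1)\sqrt n}{\delta},\label{eq:beta}\\
\log\eta_2+\lambda_1\log N_1+\lambda_2\log N_2&\ge-nF_{XY}(\lambda_1)-nF_{YZ}(\lambda_2)-\frac{(C_1+C_2+1)\sqrt n}{\delta}.\label{eq:eta}
\end{align}
Now take $\lambda_1:=b/(1+c)$. Take $\lambda_2:=d/c$ if $c>0$, and $\lambda_2:=0$ if $c=0$. In both cases $c\lambda_2\log N_2\le d\log N_2$. Any two channels $Q_{U|X}$ and $Q_{V|Y}$ define an element $P_{XYZ}Q_{U|X}Q_{V|Y}$ of $\calQ$. Optimizing them separately in \eqref{eq:Rbcd}, with $V$ constant if $c=0$, shows that
\begin{align}\label{eq:split}
\rmR_{b,c,d}\le-(1+c)F_{XY}(\lambda_1)-cF_{YZ}(\lambda_2).
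\end{align}
Adding $c$ times \eqref{eq:eta} to \eqref{eq:beta} and using \eqref{eq:split} proves \eqref{eq:main} with $\kappa:=3\big((1+c)(C_1+1)+cC_2\big)$. \hfill$\square$

\section{Discussion and Future Work}

We derived the two-hop strong converse from a single inequality for one link. The relay and the receiver are handled separately, and their acceptance regions are never intersected. This is why the sum $\varepsilon_1+\varepsilon_2$ plays no role. For the same reason, $\lambda_1$ may be chosen differently in \eqref{eq:beta} and \eqref{eq:eta}. Taking $\lambda_1=b_1$ in the former and $(\lambda_1,\lambda_2)=(b_2/c,d/c)$ in the latter gives the four-parameter bound of \cite[Theorem 3]{CZT}, which is stated there for $\varepsilon_1+\varepsilon_2>1$, again with a remainder of order $\sqrt n$. When $c=0$, \eqref{eq:beta} alone suffices.

The argument also iterates along a longer line. Suppose that finite-alphabet memoryless sources $Y_0,\ldots,Y_K$ form a Markov chain under $\rmH_0$ and are independent, with the same marginals, under $\rmH_1$. Let $M_1=f_1(Y_0^n)$ and $M_{k+1}=f_{k+1}(M_k,Y_k^n)$, and let $\tau_k$ be the threshold \eqref{eq:tau} of the $k$-th link. Then, for every $k\in[K]$ and every $[0,1]$-valued $T$,
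\begin{align}
\E[T(M_k,Y_k^n)]\le k\delta+e^{\tau_1+\cdots+\tau_k}\,\barE[T(M_k,Y_k^n)].
\end{align}
The case $k=1$ is \eqref{eq:first}. The induction step is \eqref{eq:rec1}--\eqref{eq:rec3} with $h(m)=\min\{1,e^{\tau_k}P_{Y_k}^n(T(m,\cdot))\}$ and with the induction hypothesis in place of \eqref{eq:first}. For fixed type-I thresholds below one, this gives the $K$-hop strong converse of \cite{HWS1} with a remainder of order $\sqrt n$.

The use of second moments has two limitations. It does not cover type-I errors with $1-\varepsilon_i=e^{-o(n)}$ in general, a regime treated in \cite{HWS2}. It also does not identify the best coefficient of $\sqrt n$. It would be interesting to know whether the Gaussian approximations of \cite{Cao,Zhou} can be carried through both links jointly to find that coefficient.

\appendix[Proof of Lemma \ref{lem:plane}]

Let $\psi(\pi)$ denote the left side of \eqref{eq:plane}. It is bounded on $\calP(\calX)$ because $P_X$ and $P_Y$ have full support. Define
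\begin{align}
\hat\psi(\pi):=\sup\Big\{\sum_uw_u\psi(\pi_u):\sum_uw_u\pi_u=\pi\Big\},
\end{align}
where the supremum is over finite convex combinations of elements $\pi_u\in\calP(\calX)$. The function $\hat\psi$ is finite and concave, and $\hat\psi\ge\psi$.

Convex combinations equal to $P_X$ correspond exactly to the joint laws $w_u\pi_u(x)W(y|x)$ allowed in \eqref{eq:F}. For such a law, $\sum_uw_u\psi(\pi_u)=I(U;Y)-\lambda I(U;X)$. Hence $\hat\psi(P_X)=F_{XY}(\lambda)$.

At each relative interior point of a convex subset of Euclidean space, a finite concave function on that set has an affine majorant that agrees with it at the point \cite[Theorem 23.4]{Rock}. The point $P_X$ lies in the relative interior of $\calP(\calX)$, and every affine function on $\calP(\calX)$ has the form $\pi\mapsto\pi(\phi)$. Thus some $\phi$ satisfies $\psi(\pi)\le\hat\psi(\pi)\le\pi(\phi)$ for all $\pi$, together with $P_X(\phi)=\hat\psi(P_X)=F_{XY}(\lambda)$. \hfill$\square$

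\begin{thebibliography}{99}

\bibitem{AC}
R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542, 1986.

\bibitem{Han}
T.~S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, pp.~759--772, 1987.

\bibitem{SP}
H.~M.~H. Shalaby and A.~Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, pp.~254--267, 1992.

\bibitem{SWW}
S.~Salehkalaibar, M.~Wigger, and L.~Wang, ``Hypothesis testing over the two-hop relay network,'' arXiv:1708.05198, 2017.

\bibitem{CZT}
D.~Cao, L.~Zhou, and V.~Y.~F. Tan, ``Strong converse for hypothesis testing against independence over a two-hop network,'' arXiv:1808.05366, 2018. Theorem and equation numbers refer to the arXiv version.

\bibitem{LHV}
J.~Liu, R.~van Handel, and S.~Verd\'u, ``Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

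\bibitem{TW}
H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.

\bibitem{HWS1}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Strong converses using change of measure and asymptotic Markov chains,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2022, pp.~535--540; arXiv:2205.08910.

\bibitem{HWS2}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Strong converses using typical changes of measures and asymptotic Markov chains,'' arXiv:2301.06289, 2023.

\bibitem{WW}
H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, pp.~493--501, 1975.

\bibitem{Oohama}
Y.~Oohama, ``Exponent function for one helper source coding problem at rates outside the rate region,'' arXiv:1504.05891, 2015.

\bibitem{Cao}
D.~Cao, ``Second-order image characterization with distortion and secrecy,'' arXiv:2610.09472, 2026.

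\bibitem{Zhou}
L.~Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998, 2026.

\bibitem{DR}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, pp.~211--407, 2014.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
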